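# Reusing Data Does Not Beat the Generative Exponent: Lower Bounds for Multi-epoch SGD via a Noise-matching Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) can learn single-index models from far fewer samples when it revisits its training set. The generative exponent $k$ is expected to limit this gain, but the main evidence comes from statistical query and low-degree bounds, which do not apply to SGD. We prove the limit for multi-epoch SGD itself, on narrow networks that cycle through noisy data in a fixed order. The depth, loss, step sizes and batch size are arbitrary, no noise is injected, and the signal strength is a small constant. If the number of epochs, the first-layer width and the stored bits per input dimension are $d^{o(1)}$, then SGD needs $d^{k/2-o(1)}$ samples on Gaussian inputs and $d^{k-1-o(1)}$ samples on spherical inputs. Known one-pass methods attain both exponents. The proof compares SGD with a prior that copies its state-dependent noise, and evaluates the comparison along the trajectory of that prior.

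## 1 Introduction

Single-index models are a standard test case for feature learning. The label depends on an input $x\in\mathbb R^d$ through one hidden direction $\theta$, which the network has to find. For one-pass SGD with the squared loss, the sample size is governed by the information exponent [6]. Reusing samples breaks this barrier, sometimes by an arbitrarily large power of $d$ [3, 10, 16].

A different quantity, the generative exponent $k$, governs statistical query (SQ) and low-degree algorithms. These need about $d^{k/2}$ Gaussian samples [9]. Multi-pass gradient methods are expected to obey the same bound [14, Section 1.2]. However, SGD is not an SQ algorithm: on suitable networks it simulates any sample-based learner [1, 2]. Direct analyses of SGD avoid this objection, but they rely on every sample being fresh [5, 6]. This leaves the following question:

> *Can SGD beat the generative exponent by training for several epochs?*

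We show that it cannot when the network is narrow, the order is fixed and the labels are noisy. Our starting point is an idea of Wang et al. [21] from the generalization theory of Langevin dynamics. They compare the algorithm with an auxiliary process, the prior, and reverse the KL divergence so that every expectation follows the prior. Their optimal greedy prior has the same state-dependent noise as the algorithm. We use both features to control what SGD can learn about $\theta$.

Our contributions are as follows:

1. We construct a prior for multi-epoch training that copies the noise along $\theta$, while everything the network observes is free of signal;
2. We prove that Gaussian inputs require $\Omega(d^{k/2}/\beta)$ samples, where $\beta$ is roughly the number of epochs times the stored bits per dimension;
3. We prove that spherical inputs require $\Omega((d/\beta)^{k-1})$ samples, although polynomial-time algorithms need only about $d^{k/2}$.

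To our knowledge, these are the first lower bounds with sharp superlinear exponents for multi-epoch SGD at constant signal strength.

### 1.1 Related Works

**Data reuse.** Repeated samples act as a label transformation [3, 10, 16], and full-batch training can save logarithmic factors [15]. Lower bounds for general first-order methods [7] allow reuse, but they concern $n=\Theta(d)$ samples and a fixed number of iterations. Our runs may contain $d^{\Omega(k)}$ updates.

**Lower bounds beyond statistical queries.** The closest work on SGD is by Barzilai and Shamir [5]. They treat fresh samples, assuming bounded gradients, a step-size restriction and a bounded gradient condition number. The closest multi-pass result is by Dudeja and Hsu [11]. It covers all memory-bounded algorithms for non-Gaussian component analysis, an unsupervised relative of our model. It requires a signal strength that vanishes polynomially in $d$, and its exponent is about $k/2$. Extractor-based bounds [17] target exponentially hard problems and do not identify polynomial exponents.

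**Auxiliary processes.** The priors of [21] build on [18]. Comparison with training on signal-free labels appears in [2], and lower bounds from rotation invariance go back to [19]. We also use crossing sequences [12] and the standard device of guessing the memory between passes.

## 2 Preliminaries

**Notations.**

- (Constants) We fix $k\ge3$ and put $L=\log d$. The letter $C$ denotes constants depending only on $k$, and $d$ is sufficiently large.
- (Matrices) $\|\cdot\|$ is the Euclidean or operator norm. $A_I$ consists of the rows of $A$ indexed by $I$. A *frame* is a matrix with orthonormal columns.
- (Overlap) The *overlap* of a subspace is the squared norm of the projection of $\theta$ onto it. The overlap of a matrix is that of its column span.

**Single-index models.** The direction $\theta$ is uniform on the unit sphere. Given $\theta$, the samples $(x_i,y_i)_{i\le n}$ are i.i.d., and $X$ has rows $x_i^\top$. Inputs are either *Gaussian*, $\mathcal N(0,I_d)$, or *spherical*, uniform on the sphere of radius $\sqrt d$. Given $x$, the label has density
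$$1+\lambda\varphi(y,\theta\cdot x),\qquad |\varphi|\le1,\quad 0\le\lambda\le\tfrac12,$$
with respect to a probability measure $\pi$. For each $y$, we assume that $\varphi(y,\cdot)$ is orthogonal to all polynomials of degree below $k$ under the law of $\theta\cdot x$. For Gaussian inputs, this says that the generative exponent is at least $k$.

For example, take $y=\pm1$ with $\pi$ uniform. Let $\varphi(y,z)$ be a constant multiple of $yP_k(z)\mathbf 1_{|z|\le1}$ divided by the density of $\theta\cdot x$, where $P_k$ is the Legendre polynomial. Its degree-$k$ coefficient stays bounded away from zero as $d$ grows.

**Observed and hidden parts of a sample.** Let $V\in\mathbb R^{d\times p}$ be a frame with $p\le d/2$. Put $N=d-p$ and
$$a=V^\top\theta,\quad u=V^\top x,\quad \rho=\|x-Vu\|,\quad e=(x-Vu)/\rho,\quad g=\theta\cdot e.$$
Thus $\theta\cdot x=u\cdot a+\rho g$. We call $\tau=(u,\rho,y)$ the *observed* part and $g$ the *hidden* part.

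When $\lambda=0$, the observed part has a law $\nu_p$ that does not depend on $a$. Independently, $g=\sqrt{1-\|a\|^2}\,\sigma$, where $\sigma$ is one coordinate of a uniform unit vector in $\mathbb R^N$. We call this the null law of $g$. Averaging over it, define
$$f(a,\tau)=\mathbb E_\sigma\,\varphi(y,u\cdot a+\rho g),\qquad h(a,\tau)=\mathbb E_\sigma\big[\sqrt N\sigma\,\varphi(y,u\cdot a+\rho g)\big].$$
Both lie in $[-1,1]$. For general $\lambda$, the observed part has law $(1+\lambda f)\nu_p$. The conditional law $\kappa_{a,\tau}$ of $g$ has density $(1+\lambda\varphi)/(1+\lambda f)\le3$ with respect to the null law. Its mean $\bar g$ satisfies
$$d\,\bar g^2\le8\lambda^2h^2.\tag{1}$$

## 3 Formulate the Problem: the Algorithms and the Prior

Section 3.1 specifies the training procedures. Section 3.2 constructs the prior used to analyze them.

### 3.1 Constraint on the Training Procedure

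**Constraint 1** ($K$ epochs, width $m$, $S$-bit checkpoints). *The algorithm produces checkpoints $c_1,\dots,c_K\in\{0,1\}^S$. Each is decoded into a matrix $W(c_j)\in\mathbb R^{d\times m}$, and $W(c_0)$ denotes an arbitrary fixed initialization. Epoch $j$ starts from $W_{j,0}=W(c_{j-1})$ and computes*
$$W_{j,i}=[W_{j,i-1},x_i]\,B_{j,i}(\mathcal H_{j,i})\quad(i=1,\dots,n),\qquad c_j=\Phi_j(W_{j,n},\mathcal H_{j,n}).$$
*The history $\mathcal H_{j,i}$ consists of $c_0,\dots,c_{j-1}$ and, for all $i'\le i$, the label $y_{i'}$ and the Gram matrix of $[W_{j,i'-1},x_{i'}]$. The maps $B_{j,i}$, with values in $\mathbb R^{(m+1)\times m}$, and $\Phi_j$ are arbitrary measurable functions.*

Randomized algorithms are covered by conditioning on their seed. We measure resources by
$$\beta=K(m+S/d)+\log d.$$

To see that SGD satisfies the constraint, consider a network $F(W^\top x;\omega)$ with any loss. The gradient with respect to $W$ is $x\delta^\top$, where $\delta$ depends only on $(W^\top x,y,\omega)$. The deeper parameters $\omega$ are functions of the history. A minibatch accumulator and a momentum buffer add columns, so $m$ is at most three times the first-layer width.

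All batch sizes and step sizes are therefore allowed, as are weight decay and norm clipping. Arithmetic is exact within an epoch. Between epochs, $S$ is the number of stored parameters times the bits per parameter.

**Problem 1.** *How many samples does an algorithm satisfying Constraint 1 need to reach constant overlap?*

### 3.2 A Prior for Multi-epoch Training

#### 3.2.1 Difficulties with the Signal-free Prior

The obvious prior is the same algorithm run with $\lambda=0$. It fails for two reasons.

First, an SGD update contains $x_i$ itself, and the law of $\theta\cdot x_i$ given $y_i$ differs from its null law by a constant. Given $\theta$, the divergence can thus grow by a constant per sample, even when nothing is learned.

Second, from the second epoch onward, the weights depend on the sample about to be read. The usual step-wise decomposition is then unavailable.

We address the first difficulty by copying the hidden noise into the prior. We address the second by running all epochs side by side.

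#### 3.2.2 The Noise-matching Prior

**Snapshots.** Let $U_j$ be the column span of $W(c_j)$. For $0\le i\le n$ and $0\le j\le K$, define
$$F_i^j=\sum_{j'<j}U_{j'}+\sum_{j'=1}^{j}\operatorname{col}W_{j',i},\qquad G_i^j=F_i^j+U_j.$$
These spaces have dimension at most $3\beta$. Note that $F_i^0=\{0\}$ and $F_0^{j+1}=G_0^j$. Picture the weights moving right along the data, and each checkpoint being carried back to the left. The spaces collect the vectors that have crossed position $i$.

List them in that order. For $j=0,1,\dots,K$, write $G_n^j,\dots,G_0^j$, followed by $F_1^{j+1},\dots,F_n^{j+1}$ if $j<K$. Each entry defines a *snapshot* $(E_0,\dots,E_n)$:

- for the entry $G_l^j$, set $E_i=F_i^j$ if $i<l$, and $E_i=G_i^j$ otherwise;
- for the entry $F_l^{j+1}$, set $E_i=F_i^{j+1}$ if $i\le l$, and $E_i=G_i^j$ otherwise.

In both cases, every $E_i$ with $i\ne l$ is zero or occurs earlier in the list. So if any listed space has overlap above $s$, then for some snapshot the following event occurs:
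$$\mathcal B=\{E_l\text{ has overlap}>s,\ \text{and every other }E_i\text{ has overlap}\le s\}.\tag{2}$$

**Replay.** Fix a snapshot and a guess $\mathbf c=(c_1,\dots,c_j)$. There are at most $e^{\beta d}$ guesses. The *replay* runs the relevant epochs simultaneously from the guessed checkpoints, whether or not the guess is correct. It builds $E_0,\dots,E_n$ in one pass, starting from the empty frame and using two kinds of steps.

- A *data step* appends $x_i$ and then passes to the required subspace.
- An *insertion step* appends one column of a checkpoint matrix. Columns in the span of previously inserted columns are skipped.

All insertions occur at the start, with one exception: for the entry $G_l^j$, we insert $W(c_j)$ just after sample $l$. Inserted columns remain in the frame's span until the end.

Let $V_t$ be the frame after step $t$, obtained by Gram–Schmidt from the generators above. Define $\tau_t,e_t,g_t$ by decomposing the appended vector against $V_{t-1}$. Insertion steps have no label. From now on, $\tau=(\tau_t)$ denotes the whole *transcript*, and $g=(g_t)$.

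At a data step, let $f_t,h_t,\kappa_t$ be the quantities of Section 2 evaluated at $(V_{t-1}^\top\theta,\tau_t)$. At an insertion step, let $f_t=h_t=0$ and let $\kappa_t$ be the null law.

**Theorem 1.** *Fix a snapshot.*

1. *In each replay, $a_t:=V_t^\top\theta=\Psi_tg$, where $\Psi_t$ has orthonormal rows and depends only on $\mathbf c$ and $\tau$.*
2. *The law $Q_{\mathbf c}$ of the replay is generated by $\tau_t\sim(1+\lambda f_t)\nu_t$ and then $g_t\sim\kappa_t$. Here $\nu_t$ depends only on $\mathbf c$ and $\tau_{<t}$. At data steps it is $\nu_p$, with $p$ the current dimension.*
3. *Let $P_{\mathbf c}$ be generated by $\tau_t\sim\nu_t$ and then $g_t\sim\kappa_t$. There are weights $\bar w_{\mathbf c}(\tau)\in[0,1]$ such that $P(\mathbf c,d\tau,dg)=\bar w_{\mathbf c}(\tau)P_{\mathbf c}(d\tau,dg)$ is a probability measure. The law $Q$ of $(\mathbf c,\tau,g)$ in the real run satisfies*
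$$\frac{dQ}{dP}=\Lambda:=\prod_t(1+\lambda f_t).$$

The proof is in Appendix B. We call $P$ the *prior*. The theorem gives
$$\operatorname{KL}(P\|Q)=-\sum_t\mathbb E_P\log(1+\lambda f_t),$$
which is the counterpart of the reversed decomposition in [21]. The hidden noise contributes nothing, because both processes use $\kappa_t$. We need very small failure probabilities, so we will bound exponential moments of this sum under $P$.

The benefit of working under $P$ is that $g$ never influences the transcript. We can condition on all of $(\mathbf c,\tau)$, including the future, and the $g_t$ are still drawn successively from $\kappa_t$. The matrices $\Psi_t$ then become deterministic, however the network chose them.

## 4 Obtain the Lower Bound for Gaussian Inputs

**Theorem 2.** *For each $k\ge3$ there are $\lambda_0,c_*,d_0>0$ with the following property. Let the inputs be Gaussian, $d\ge d_0$ and $\lambda\le\lambda_0$. Let the algorithm satisfy Constraint 1 with*
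$$\beta\le d^{\frac{k-2}{2k+4}}/\log d.\tag{3}$$
*If $n\le c_*d^{k/2}/\beta$, then with probability at least $1-1/d$, every $W_{j,i}$ and every $W(c_j)$ has overlap at most $d^{-1/2}$.*

When $\beta=d^{o(1)}$, the exponent is sharp. Smoothed online SGD on a transformed label uses one vector and one epoch, and it learns from $\tilde O(d^{k/2})$ samples under the regularity conditions of [8, 9].

We now outline the proof, with details in Appendices A and C. The lemmas cover both input laws, so that Section 5 can reuse them. Let $\varepsilon>0$ be a small constant depending on $k$, on which the constants $C$ do not depend. Assume (3) and
$$s=\begin{cases}d^{-1/2}&\text{(Gaussian)},\\ \beta/(\varepsilon^2d)&\text{(spherical)},\end{cases}\qquad n\le\frac{\varepsilon^3d\,s^{2-k}}{\beta}.\tag{4}$$
In both cases, $\beta/\varepsilon^2\le sd\le\sqrt d$ and $n\le d^k$.

The first lemma says that one sample has little effect while the overlap is small.

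**Lemma 1.** *Let $p\le3\beta$ and $\|a\|^2\le s$. Put $\zeta=u\cdot a$ and $\Delta=\|u\|^2/d+\big|\|x\|^2/d-1\big|+s$.*

*(a) Under $\nu_p$, we have $\mathbb Ef=0$, $\mathbb Ef^2\le Cs^k$ and $\mathbb Eh^2\le Cs^{k-1}$.*

*(b) Pointwise, $|f|\le C(\zeta^2+\Delta)^{k/2}+C/d$ and $|h|\le C(\zeta^2+\Delta)^{(k-1)/2}+C/d$. Consequently, $|f|+h^2\le C(\zeta^2+\Delta)$.*

Part (a) also turns small overlap into failure to predict. Suppose that $y=\pm1$ with $\pi$ uniform, and that $W$ has overlap at most $s$. Every classifier $F(W^\top x,\|x\|)$ then satisfies $|\mathbb E[yF]|=\lambda|\mathbb E_{\nu_p}[yFf]|\le Cs^{k/2}$. Its test error is therefore $1/2-o(1)$.

From here on, we index data steps by their sample $i$. Put $H=24\beta L/\varepsilon$ and
$$M=\{i:\|u_i\|^2>H\}.$$
These are the *memorized* samples: the frame points toward them before they are read.

Let $\eta=0$ for spherical inputs. For Gaussian inputs, choose $\eta=C\sqrt{L/d}$ so that $\big|\|x\|^2/d-1\big|\le\eta$ fails with probability at most $d^{-3k}$. Let $\mathcal N$ be the event that all samples meet this norm condition. A sample is *typical* if it meets the condition and lies outside $M$.

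Let $\chi_i$ indicate that the overlap just before data step $i$ is at most $s$, and put
$$Y=\sum_{i\text{ typical}}\chi_if_i,\qquad Y'=\sum_{i\text{ typical}}\chi_ih_i^2.$$

**Lemma 2.** *For $0\le r\le3$, both $\mathbb E_Pe^{rY}$ and $\mathbb E_Pe^{rY'}$ are at most $e^{3r\varepsilon sd}$.*

Memorized samples are the main obstacle, since each can have a constant effect. By Theorem 1, the values $\zeta_i$ form a vector $Ag$, where $A$ depends only on $(\mathbf c,\tau)$ and row $i$ has norm $\|u_i\|$. Counting guesses bounds the Frobenius norm of $A_M$, but that bound grows with $\beta$. The operator norm is smaller, because small sets of samples are nearly orthogonal.

**Lemma 3.** *Let $\mathcal G=\{\sum_{i\in M}\|u_i\|^2\le24\beta d\}$ and $\mathcal R=\{\|A_M\|^2\le Cd\}$, for a suitable $C$. Then*
$$Q(\mathcal G^c)\le e^{-d},\qquad P(\mathcal G\cap\mathcal N\cap\mathcal R^c)\le e^{-2d}.$$
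*On $\mathcal G$, we have $|M|\le\varepsilon d/L$.*

On $\mathcal R$, memorized samples feed back into the overlap with gain $O(\lambda)$, regardless of the number of epochs. For a small constant $\lambda$ this feedback contracts, and Theorem 2 follows.

## 5 Extension: a Larger Exponent for Spherical Inputs

The Gaussian algorithms that attain $d^{k/2}$ with one vector exploit the fluctuations of $\|x\|$ [14]. On the sphere these fluctuations are absent. Lemma 1 then holds at a much smaller overlap, and the lower bound increases.

**Theorem 3.** *For each $k\ge3$ there are $\lambda_0,c_*,C_*,d_0>0$ with the following property. Let the inputs be spherical, $d\ge d_0$ and $\lambda\le\lambda_0$. Let the algorithm satisfy Constraint 1 and (3). If*
$$n\le c_*(d/\beta)^{k-1},$$
*then with probability at least $1-1/d$, every $W_{j,i}$ and every $W(c_j)$ has overlap at most $C_*\beta/d$.*

The proof is in Appendix D. For links with a constant degree-$k$ coefficient, Joshi et al. [14] show under regularity conditions that online SGD with one vector learns from order $d^{k-1}$ samples. They also show that tensor unfolding learns from order $d^{k/2}$ samples in polynomial time.

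The exponent in Theorem 3 is therefore sharp, and it exceeds the low-degree threshold. A narrow network with nearly linear storage needs polynomially many epochs to save any polynomial factor in samples.

## 6 Conclusion and Future Direction

We determined the sample exponent of multi-epoch training for narrow networks on noisy single-index models: $k/2$ for Gaussian inputs and $k-1$ for spherical inputs. Subpolynomially many epochs do not improve on the best one-pass exponent.

Beyond the resource bound (3), three restrictions remain. The signal strength must lie below a constant $\lambda_0(k)$, so noiseless links are not covered. The data order must be the same in every epoch. Updates within an epoch must satisfy Constraint 1, which excludes coordinate-wise methods such as Adam. We leave their removal open.

# Supplementary Materials

Appendix A collects basic estimates. Appendices B, C and D contain the proofs for Sections 3, 4 and 5.

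## A Preliminaries

### A.1 Facts from Probability Theory

**(F1)** The even moments of $\sqrt N\sigma$ and of $\|u\|$ are at most their Gaussian counterparts. Hence $\mathbb Ee^{N\sigma^2/4}\le\sqrt2$ and $\mathbb Ee^{\|u\|^2/4}\le2^{p/2}$. Since $\kappa_{a,\tau}$ has density at most $3$, a variable $g$ with this law satisfies $\mathbb Ee^{r(g-\bar g)}\le e^{Cr^2/d}$ for all real $r$ [20, Proposition 2.5.2 and Lemma 2.6.8].

**(F2)** Let $\gamma$ be the standard normal density, and let $\gamma_N(w)\propto(1-w^2/N)_+^{(N-3)/2}$ be the density of $\sqrt N\sigma$. For $|w|\le N^{1/4}$, we have $\gamma_N/\gamma=1+O((1+w^4)/N)$. Also, $\gamma_N\le Ce^{-w^2/4}$ everywhere. Therefore $\int(1+|w|^k)|\gamma_N-\gamma|\le C/N$.

**(F3)** For either input law and a fixed set $I$ with $|I|\le d$, we have $\|X_I\|\le C(\sqrt d+r)$ with probability at least $1-2e^{-r^2}$ [20, Theorem 4.6.1].

### A.2 Proof of Lemma 1

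Fix $y$ throughout.

**Moments of $f$.** The function $f$ is the conditional expectation of $\varphi(y,\theta\cdot x)$ given $(u,\rho)$, so its mean is zero. Equivalently, $f$ is the average of $\varphi(y,O\theta\cdot x)$ over a Haar orthogonal matrix $O$ fixing $V$. Note that $\theta\cdot O\theta$ is distributed as $\|a\|^2+(1-\|a\|^2)\sigma$.

For Gaussian inputs, let $\varphi_r$ be the orthonormal Hermite coefficients of $\varphi(y,\cdot)$. They vanish for $r<k$, and $\sum_r\varphi_r^2\le1$. Thus
$$\mathbb Ef^2=\sum_{r\ge k}\varphi_r^2\,\mathbb E(\theta\cdot O\theta)^r\le\mathbb E|\theta\cdot O\theta|^k\le C(s+d^{-1/2})^k\le Cs^k.$$
Lemma 4 in Appendix D gives the same bound for spherical inputs. Both arguments allow overlap up to $2s$ and dimension up to $3\beta+1$.

**Second moment of $h$.** Let $\vartheta$ be the unit vector along $\theta-Va$, so that $\sigma=\vartheta\cdot e$. Choose a unit vector $\vartheta'$ orthogonal to $V$ and $\theta$, and put $v=\sqrt s\,\vartheta+\sqrt{1-s}\,\vartheta'$. The frame $[V,v]$ has overlap at most $2s$. Let $\tilde f$ be its function $f$.

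Reflection along $\vartheta'$ preserves $u$, $\rho$ and $\theta\cdot x$. Hence $\mathbb E[(\vartheta'\cdot e)\varphi\mid u,\rho]=0$, and
$$\sqrt s\,h=\sqrt N\,\mathbb E[(v\cdot e)\varphi\mid u,\rho]=\sqrt N\,\mathbb E[(v\cdot e)\tilde f\mid u,\rho].$$
Since $\mathbb E[(v\cdot e)^2\mid u,\rho]=1/N$, Cauchy–Schwarz gives $s\,\mathbb Eh^2\le\mathbb E\tilde f^2\le Cs^k$.

**Pointwise bounds.** As $|f|,|h|\le1$, we may assume that $\zeta^2+\Delta$ is below a small constant. Then $b=\rho^2(1-\|a\|^2)/N$ satisfies $|b-1|\le C\Delta\le1/2$. Define
$$\Theta(\zeta,b)=\int\varphi(y,\zeta+\sqrt b\,w)\gamma(w)\,dw.$$
By (F2), $f=\Theta+O(1/d)$ and $h=\sqrt b\,\partial_\zeta\Theta+O(1/d)$.

For $b\ge1/2$, the function $\Theta$ has bounded derivatives of every fixed order and satisfies $\partial_b\Theta=\frac12\partial_\zeta^2\Theta$. Moreover, $\partial_\zeta^r\Theta(0,1)=\int\varphi\,\mathrm{He}_r\,\gamma$. For $r<k$, this is zero for Gaussian inputs, and it is $O(1/d)$ for spherical inputs by (F2).

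Expand $\Theta$ around $(0,1)$ with a remainder of total order $k$. The monomial $\zeta^{r_1}(b-1)^{r_2}$ has coefficient $O(1/d)$ whenever $r_1+2r_2<k$. All other terms are $O((\zeta^2+\Delta)^{k/2})$. The same expansion applies to $\partial_\zeta\Theta$, with $k-1$ in place of $k$. The final claim follows because $k\ge3$ and $\Delta\ge1/d$. ∎

## B Supplementary Materials of Section 3

**Proof of Theorem 1.**

*Part 1.* Fix $\mathbf c$. We show by induction that the coordinates in $V_t$ of all current generators are functions of $\tau_{\le t}$. The earlier coordinates and $\tau_t$ determine every Gram matrix that the replayed epochs need. They therefore determine the update coefficients, and so the coordinates of the new generators in $[V_{t-1},e_t]$.

Gram–Schmidt now gives $V_t=[V_{t-1},e_t]R_t$, where $R_t$ is a frame depending only on $\tau_{\le t}$. Hence
$$\Psi_t=R_t^\top\begin{pmatrix}\Psi_{t-1}\\ \mathbf 1_t^\top\end{pmatrix},$$
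where $\mathbf 1_t$ is the $t$-th coordinate vector. The matrix $\Psi_{t-1}$ is supported on earlier coordinates, so the rows stay orthonormal.

*Part 2.* With $\mathbf c$ fixed, the replay reads each sample once. The claim for data steps is therefore the computation in Section 2.

Consider the insertion of a column $v$. Let $U\subseteq\operatorname{col}V_{t-1}$ be the deterministic span of the earlier inserted columns. Rotate all inputs and $\theta$ by an orthogonal $O$ fixing $U$ pointwise. This preserves their joint law with the labels, preserves $(\tau_{<t},g_{<t})$, and sends $V_{t-1}$ to $OV_{t-1}$.

We may thus compute the conditional law of $(\tau_t,g_t)$ after replacing $v$ by $O^\top v$, with $O$ independent and Haar. The component of $O^\top v$ in $U^\perp$ has a uniform direction. So the law of $(u_t,\rho_t)$ depends only on the coordinates of the earlier inserted columns in $V_{t-1}$, which $\tau_{<t}$ determines. Given $(u_t,\rho_t)$, the vector $e_t$ is uniform on the unit sphere of $V_{t-1}^\perp$. Hence $g_t$ has the null law.

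*Part 3.* Let $w_{\mathbf c}$ indicate that each replayed epoch $j'\le j$ outputs the guessed $c_{j'}$. For every data set, exactly one guess has $w_{\mathbf c}=1$, and its replay is the real run.

The final frame $V$ spans $E_n\supseteq G_n^j$. This space contains all inserted columns and all end-of-epoch weights used by $w_{\mathbf c}$. So $w_{\mathbf c}$ is a function of $(\tau,V)$. Define
$$\bar w_{\mathbf c}=\mathbb E_O\,w_{\mathbf c}(\tau,OV),$$
where $O$ is Haar among the orthogonal matrices fixing all inserted columns. The orbit of $V$ is determined by its inner products with those columns, and $\tau$ determines these inner products. Thus $\bar w_{\mathbf c}$ depends only on $\tau$.

These rotations preserve the law of the model, as well as $\tau$, $g$ and $XX^\top$. For every $\lambda$ and every nonnegative function $\Gamma$ of $(\tau,g,XX^\top)$, it follows that
$$\mathbb E[w_{\mathbf c}\Gamma]=\mathbb E[\bar w_{\mathbf c}(\tau)\Gamma].\tag{5}$$
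Therefore $Q(\mathbf c,\cdot)=\bar w_{\mathbf c}Q_{\mathbf c}=\bar w_{\mathbf c}\Lambda P_{\mathbf c}$.

Finally, the transcript has the same law under $P_{\mathbf c}$ as in the replay with $\lambda=0$. Applying (5) with $\lambda=0$ and $\Gamma=1$, and summing over $\mathbf c$, shows that $P$ has mass one. ∎

## C Supplementary Materials of Section 4

### C.1 Proof of Lemma 2

Put $q=\beta/(\varepsilon s)\ge3$. For a typical sample with $\chi_i=1$, we have $\zeta_i^2+\Delta_i\le4Hs\le1$. Lemma 1(b) gives
$$q\max(|f_i|,h_i^2)\le Cq(Hs)^{k/2}+Cq/d.$$
The second term is at most $C\varepsilon$. Since $s\le d^{-1/2}$, the first is at most a constant depending on $\varepsilon$ times $\beta^{(k+2)/2}L^{k/2}d^{-(k-2)/4}$. By (3), this last expression is at most $1/L$. So the left side is at most $1$.

Fix $\mathbf c$ and condition on the past under $P_{\mathbf c}$. Then $\chi_i$ is determined and $\tau_i\sim\nu_p$. By (F1), the sample fails to be typical with probability at most $2d^{-3k}$. By Lemma 1(a), the increment of $Y$ has conditional mean at most $2d^{-3k}$ and second moment at most $Cs^k$. The increment of $Y'$ has conditional mean at most $Cs^{k-1}$.

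Using $e^w\le1+w+w^2$ on $[-1,1]$ and $e^w\le1+2w$ on $[0,1]$, we get
$$\mathbb E_{P_{\mathbf c}}e^{qY}\le e^{q+Cq^2ns^k},\qquad\mathbb E_{P_{\mathbf c}}e^{qY'}\le e^{Cqns^{k-1}}.$$
Sum over the guesses, use $\bar w_{\mathbf c}\le1$, and apply Jensen's inequality under $P$:
$$\mathbb E_Pe^{rY}\le e^{r(\beta d/q+1+Cqns^k)},\qquad\mathbb E_Pe^{rY'}\le e^{r(\beta d/q+Cns^{k-1})}.$$
Here $\beta d/q=\varepsilon sd$. By (4), each other term in parentheses is at most $\varepsilon sd$ when $\varepsilon$ is small. ∎

### C.2 Proof of Lemma 3

**The event $\mathcal G$.** Under $Q_{\mathbf c}$, each input is independent of the preceding frame. By (F1), conditionally on the past,
$$\mathbb E\exp\big(\tfrac18\|u_i\|^2\mathbf 1_{i\in M}\big)\le1+e^{2\beta-H/8}\le1+1/n.$$
Markov's inequality gives $Q_{\mathbf c}(\mathcal G^c)\le e^{1-3\beta d}$. Summing over the guesses gives $Q(\mathcal G^c)\le e^{-d}$. On $\mathcal G$, we have $|M|\le24\beta d/H=\varepsilon d/L$.

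**The event $\mathcal R$.** Since $\theta\cdot x_i=\zeta_i+\rho_ig_i$, we can write $X\theta=Zg$. Row $i$ of $Z$ is row $i$ of $A$ plus $\rho_i$ times the coordinate vector of data step $i$.

Fix $\mathbf c$, and let $\mathbb E_0$ denote expectation in the replay with $\lambda=0$. There, $\theta$ is independent of the data, and hence of $\tau$ and all the $e_t$. So $\mathbb E_0[g_t^2\mid\tau]=1/d$. By Theorem 1, $g_t$ is symmetric given $\tau$ and $g_{<t}$. Thus $\mathbb E_0[gg^\top\mid\tau]=I/d$. Computing the conditional second moment of $X\theta$ in two ways gives
$$ZZ^\top=\mathbb E_0[XX^\top\mid\tau].\tag{6}$$

Let $\Xi=\max_{|I|\le\varepsilon d/L}\|X_I\|^2$. There are at most $e^d$ such sets $I$. By (F3), there is a constant $C_1$ for which $\Gamma=(\Xi-C_1d)_+$ has mean at most $e^{-2d}$. The set $M$ is determined by $\tau$, so (6) shows that on $\mathcal G$,
$$\|Z_M\|^2\le C_1d+\mathbb E_0[\Gamma\mid\tau].$$
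By Markov's inequality and (5),
$$P\big(\mathcal G,\ \|Z_M\|^2>C_1d+1\big)\le\sum_{\mathbf c}\mathbb E_0[\bar w_{\mathbf c}\Gamma]=\sum_{\mathbf c}\mathbb E_0[w_{\mathbf c}\Gamma]=\mathbb E\Gamma\le e^{-2d}.$$
This step pays no factor for the number of guesses. Finally, $\|A_M\|\le\|Z_M\|+\sqrt{2d}$ on $\mathcal N$. ∎

### C.3 Proof of Theorem 2

We show for either input law that, under (3) and (4), all listed spaces have overlap at most $s$ with probability at least $1-1/d$. Fix a snapshot and its event $\mathcal B$ from (2).

**Step 1: the contribution of memorized samples.** Put $D=\sum_{i\in M}\zeta_i^2$. On $\mathcal G\cap\mathcal N$,
$$\sum_{i\in M}\Delta_i\le24\beta+(\varepsilon d/L)(\eta+s)\le C\varepsilon sd.$$
On $\mathcal B$, we have $\chi_i=1$ except possibly for $i=l+1$, where we use $|f_i|,h_i^2\le1$. By Lemma 1(b), on $\mathcal B\cap\mathcal G\cap\mathcal N$,
$$\log\Lambda\le\lambda(Y+CD+C\varepsilon sd),\qquad\sum_th_t^2\le Y'+CD+C\varepsilon sd.\tag{7}$$

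**Step 2: the feedback contracts.** Let $\Psi$ be the matrix $\Psi_t$ at the step that completes $E_l$. Define
$$T=\begin{pmatrix}A_M/\sqrt d\\ \Psi\end{pmatrix},\qquad J=d\|Tg\|^2.$$
Then $J\ge D$, and $J>sd$ on $\mathcal B$. The event $\mathcal E=\mathcal G\cap\mathcal N\cap\mathcal R$ depends only on $(\mathbf c,\tau)$. On it, $\|T\|^2\le C$ and $\|T\|_F^2\le27\beta$.

Write $g=\bar g+\xi$, where $\bar g_t$ is the mean of $\kappa_t$, and put $J_0=d\|T\xi\|^2$. By (1) and (7), on $\mathcal B\cap\mathcal E$,
$$J\le2J_0+2\|T\|^2d\|\bar g\|^2\le2J_0+C\lambda^2(Y'+J+\varepsilon sd).$$
If $C\lambda_0^2\le1/2$, this rearranges to
$$J\le4J_0+Y'+\varepsilon sd.\tag{8}$$

**Step 3: the noise is small under the prior.** Condition on $(\mathbf c,\tau)\in\mathcal E$ under $P$. Then $T$ is fixed, and the $\xi_t$ are martingale differences. By (F1), $\mathbb Ee^{v\cdot\xi}\le e^{C\|v\|^2/d}$ for every fixed $v$. As in [13], introduce an independent standard Gaussian vector $\mathsf w$:
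$$\mathbb Ee^{\alpha J_0}=\mathbb Ee^{\sqrt{2\alpha d}\,\mathsf w\cdot T\xi}\le\mathbb Ee^{2C\alpha\|T^\top\mathsf w\|^2}=\det(I-4C\alpha TT^\top)^{-1/2}.$$
Choose $\alpha\in(0,1]$, depending only on $k$, so that $4C\alpha\|T\|^2\le1/2$ throughout $\mathcal E$. The right side is then at most $e^{4C\alpha\|T\|_F^2}$. Hence
$$\mathbb E_P[e^{\alpha J_0}\mathbf 1_{\mathcal E}]\le e^{C\beta}\le e^{C\varepsilon sd}.\tag{9}$$

**Step 4: return to the real run.** Put $\alpha_1=\alpha/24$. Decrease $\lambda_0$ so that the coefficient of $D$ in the first bound of (7) is at most $\alpha_1$. On $\mathcal B$, we have $D\le J\le2J-sd$. So (7) and (8) give, on $\mathcal B\cap\mathcal E$,
$$\log\Lambda\le-\alpha_1sd+\lambda Y+\tfrac\alpha3J_0+2\alpha_1Y'+C\varepsilon sd.$$
Apply Hölder's inequality with three equal exponents, then Lemma 2 and (9). For small $\varepsilon$,
$$Q(\mathcal B\cap\mathcal E)=\mathbb E_P[\Lambda\mathbf 1_{\mathcal B\cap\mathcal E}]\le e^{-\alpha_1sd+C\varepsilon sd}\le e^{-\alpha_1sd/2}.$$

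On $\mathcal B\cap\mathcal G\cap\mathcal N\cap\mathcal R^c$, use the cruder bound $\log\Lambda\le\lambda Y+|M|+1$. By Cauchy–Schwarz and Lemmas 2 and 3, the $Q$-probability of this event is at most
$$e^{\varepsilon d+1}\,e^{3\varepsilon sd}\,e^{-d}\le e^{-d/2}.$$
Adding $Q(\mathcal G^c)$, and using $sd\ge L/\varepsilon^2$ with $\varepsilon$ small, we obtain
$$Q(\mathcal B\cap\mathcal N)\le e^{-\alpha_1sd/2}+2e^{-d/2}\le d^{-k-3}.$$

There are at most $(2K+1)(n+1)\le d^{k+1}$ snapshots. The event $\mathcal N$ is common to all of them and fails with probability at most $d^{-2}$. The total failure probability is therefore at most $2d^{-2}\le1/d$.

Every iterate and every checkpoint lies in a listed space. For Gaussian inputs, (4) reads $n\le\varepsilon^3d^{k/2}/\beta$, which proves the theorem with $c_*=\varepsilon^3$. ∎

## D Supplementary Materials of Section 5

It remains to prove the spherical estimate used in Lemma 1(a).

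**Lemma 4.** *For spherical inputs, if $1/d\le s\le d^{-1/2}$, $p\le2sd$ and $\|a\|^2\le2s$, then $\mathbb E_{\nu_p}f^2\le Cs^k$.*

**Proof.** We use standard facts on spherical harmonics [4]. Fix $y$ and expand $\varphi=\sum_{r\ge k}\varphi_rq_r$ in orthonormal zonal harmonics, so that $\sum_r\varphi_r^2\le1$. Averaging over the matrices $O$ fixing $V$ preserves each degree. Hence
$$\mathbb Ef^2=\sum_{r\ge k}\varphi_r^2\omega_r,\qquad\omega_r=\big\|\mathbb E_Oq_r(O\theta\cdot x)\big\|_{L^2}^2=\mathbb E_O\,\mathsf G_r(\theta\cdot O\theta),$$
where $\mathsf G_r$ is the Gegenbauer polynomial with $\mathsf G_r(1)=1$. It suffices to show that $\omega_r\le Cs^k$ for all $r\ge k$.

*Degrees $r\ge2k$.* Laplace's formula states that $\mathsf G_r(w)=\mathbb E(w+\mathrm i\sqrt{1-w^2}\,\sigma')^r$, where $\sigma'$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one. So
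$$\omega_r\le\mathbb E\big((\theta\cdot O\theta)^2+\sigma'^2\big)^k\le C(s^2+1/d)^k\le Cs^k.$$

*Degrees $k\le r<2k$.* For a homogeneous polynomial $R$, let $[R]$ be the Frobenius norm of its symmetric coefficient tensor. This norm is rotation invariant and submultiplicative. In degree $r$, its inner product satisfies $\langle R,(\theta\cdot x)^r\rangle=R(\theta)$.

The harmonic polynomials are the orthogonal complement of the multiples of $\|x\|^2$. On them, $[\cdot]$ is proportional to the spherical $L^2$ norm. Let $\mathsf H$ be the orthogonal projection onto them. Since $\mathsf H(\theta\cdot x)^r$ is proportional to $q_r(\theta\cdot x)$ on the sphere,
$$\omega_r=\frac{[\mathsf HR]^2}{[\mathsf H(\theta\cdot x)^r]^2},\qquad R=\mathbb E_O(O\theta\cdot x)^r.$$

For a unit vector $\theta'\perp\theta$, the harmonic polynomial $\operatorname{Re}(\theta\cdot x+\mathrm i\theta'\cdot x)^r$ has norm at most $2^{r/2}$ and value $1$ at $\theta$. So the denominator is at least $2^{-r}$.

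For the numerator, write
$$R=\sum_{0\le b\le r/2}\binom r{2b}(1-\|a\|^2)^b\,\mathbb E[\sigma^{2b}]\,(a\cdot u)^{r-2b}\big(\|x\|^2-\|u\|^2\big)^b.$$
Replacing $\|x\|^2$ by zero does not change $\mathsf HR$. We have $[a\cdot u]\le\sqrt{2s}$, $[\|u\|^2]=\sqrt p$ and $\mathbb E\sigma^{2b}\le Cd^{-b}$. Therefore
$$[\mathsf HR]\le C\sum_bs^{r/2-b}(\sqrt p/d)^b\le Cs^{r/2},$$
and $\omega_r\le Cs^k$. ∎

**Proof of Theorem 3.** With Lemma 4, Appendix C applies to spherical inputs with $s=\beta/(\varepsilon^2d)$. Condition (4) becomes $n\le\varepsilon^{2k-1}(d/\beta)^{k-1}$. Take $c_*=\varepsilon^{2k-1}$ and $C_*=\varepsilon^{-2}$. ∎
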